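# Ground-state jumps in the paramagnetic phase of vector spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the ground state of the fully connected $m$-component spin glass moves continuously when its random field is changed inside the zero temperature paramagnetic phase. Couplings and fields are Gaussian, and the field is driven at constant strength along the loop $b\cos t+b'\sin t$. For $m\ge4$ we prove that, with probability tending to one, the ground state is analytic along the whole loop. For Heisenberg spins, $m=3$, at every fixed strength above the critical one, it jumps with a probability that stays away from zero and one. The number of jumps is asymptotically a Poisson mixture, and we compute its mean rate in closed form. The rate diverges as $\epsilon^{-3/2}$ when the replicon eigenvalue $\epsilon$ vanishes. In each jump a single spin turns by a finite angle, whose cosine is uniformly distributed. This spin carries a fraction $\epsilon$ of the squared displacement.

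## I. Introduction

Discontinuous response to a slowly varying field is a familiar signature of glassy order. In mean-field theory, jumps of the ground state have been computed from replica symmetry breaking, in spin glasses [1] and in jammed spheres [2]. For continuous spins, simulations find avalanches in the fully connected XY glass [3] and two-level systems in the three-dimensional Heisenberg glass [4]. In a replica symmetric phase of a fully connected model with continuous spins, one would expect a smooth response.

The vector spin glass [5] is a natural place to test this expectation. For $m\ge3$ it has a paramagnetic phase at zero temperature in a strong random field [6], where the annealed complexity of minima is found to vanish [7]. Franz, Nicoletti, Parisi and Ricci-Tersenghi [8] showed by the cavity method that the Hessian in this phase is nevertheless gapless. Its lowest modes sit on the spins with the smallest cavity fields, of order $N^{-1/m}$, as for the deformed Wigner matrices of Ref. [9]. They form multiplets of size $m-1$. The splitting of a multiplet, of order $N^{-1/2}$, appears in Ref. [8] as a finite size correction.

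Here we show that this splitting has an effect of order one when the sample is driven. The heuristic reason is the following. The splitting reflects an anisotropy of order $N^{-1/2}$ in the reaction of the sample on a spin. A spin whose cavity field is below this scale is a Stoner–Wohlfarth particle [10], and it can have two optimal orientations. These are degenerate when the cavity field lies on a flat ellipsoid of dimension $m-1$ and diameter of order $N^{-1/2}$. Under driving, the $N$ cavity fields trace $N$ curves in $\mathbb R^m$, and about $N^{1-(m-1)/2}$ of them should cross their ellipsoids. This number vanishes for $m\ge4$ and is finite for $m=3$.

We prove this dichotomy in the whole paramagnetic phase and determine the statistics of the jumps. We know of no earlier prediction of these jumps. Existing trivialization theorems, such as Ref. [11], concern a fixed number of high-dimensional spheres, where soft spins do not occur.

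Several of our tools are borrowed. We use a zero temperature TAP functional [12], and we combine the Kac–Rice formula with the Sudakov–Fernique inequality as in Refs. [13,14]. We transfer estimates from a planted law as in Ref. [15], and we compute determinants by the duality of Ref. [16]. No result of the heuristic cavity method is assumed. Section II states the theorems and Sec. III proves them from two lemmas, which are derived in the appendices.

## II. The model and its jumps

### A. The driven model

The $N$ spins $S_i$ are unit vectors in $\mathbb R^m$, with $m\ge3$, and

$$\mathcal H_t=-\sum_{i<j}J_{ij}\,S_i\cdot S_j-\sum_i b_i(t)\cdot S_i,\qquad b(t)=b\cos t+b'\sin t. \tag{1}$$

The couplings and the components of $b,b'$ are independent centered Gaussians, of variances $1/N$ and $\Delta^2$ respectively. We add independent diagonal couplings of variance $2/N$, so that $J$ is a GOE matrix. At each $t$, the field $b(t)$ and its velocity $\dot b(t)$ are independent copies of $b$. Since $b(t+\pi)=-b(t)$, we take $t\in[0,\pi]$.

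Let $y$ be a centered Gaussian vector in $\mathbb R^m$ with covariance $\sigma^2I$, where $\sigma^2=\Delta^2+1/m$. Write $H=|y|$, $\hat y=y/H$ and $P=I-\hat y\hat y^T$. As in Ref. [8], put

$$G_0=\frac{m-1}m\,\mathbb E\frac1H,\qquad A=\frac{m-1}m\,\mathbb E\frac1{H^2}=\frac{m-1}{m(m-2)\sigma^2},\qquad\epsilon=1-A .$$

Throughout, $\Delta$ is fixed above $\Delta_c=1/\sqrt{m(m-2)}$, which is equivalent to $\epsilon>0$.

The map $K_\infty:X\mapsto\mathbb E[PXP/H^2]$ acts on scalar, antisymmetric and traceless symmetric matrices with respective eigenvalues

$$A_0=A,\qquad A_1=\frac{m-2}{m-1}A,\qquad A_2=\frac{m^2-2}{(m-1)(m+2)}A .$$

The eigenvalues of $T_\infty=K_\infty(1-K_\infty)^{-1}$ are $T_k=A_k/(1-A_k)$.

### B. The statistics of jumps

A *jump time* is a value of $t$ at which the ground state is not unique. At all other times the ground state is continuous.

**Theorem 1.** Let $m\ge4$ and $\Delta>\Delta_c$. With probability at least $1-N^{-(m-3)/2+o(1)}$ there is no jump time, and the ground state is a real analytic function of $t$.

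For $m=3$ the rate depends on the anisotropy of the sample. Let $\Xi(t)$ be the traceless part of $N^{-1/2}\sum_j\partial S_j/\partial b_j$ at the ground state. We set it to zero if it is undefined or its norm exceeds $\log N$.

Call a traceless symmetric matrix $W$ *isotropic Gaussian of variance* $s^2$ if its density is proportional to $e^{-\operatorname{Tr}W^2/2s^2}$. With $\zeta=4A^2/[5\pi(10-3A)]$, define

$$s_W^2=\tfrac23T_0-T_1+\tfrac13T_2,\qquad s_\Xi^2=\frac{10}{10-7A}-\frac{1-\frac A{10}+4\zeta-\frac{2A\zeta}{10-3A}}{\left(1-\frac{3A}{10}+3\zeta\right)^2}, \tag{2}$$

$$\nu(\Xi)=\frac{\Delta}{2\pi\sigma^3\sqrt\epsilon}\;\mathbb E_W\big[(a_1-a_2)(a_1-a_3)\big]. \tag{3}$$

Here $a_1\ge a_2\ge a_3$ are the eigenvalues of $\Xi+W$, and $W$ is isotropic Gaussian of variance $s_W^2$.

**Theorem 2.** Let $m=3$, $\Delta>\Delta_c$ and $N\to\infty$.

(i) With probability tending to one, there are finitely many jump times, and at each of them there are exactly two ground states, the one-sided limits $S^\pm$. If $i$ is the site that moves most, then in probability, uniformly over the jumps,

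$$\max_{j\ne i}|S_j^+-S_j^-|\to0,\qquad\frac{|S_i^+-S_i^-|^2}{\sum_j|S_j^+-S_j^-|^2}\to\epsilon .$$

(ii) Call $S_i^+\cdot S_i^-$ the *mark* of the jump. For intervals $I\subset[0,\pi]$ and $I'\subset[-1,1]$, let $\mathcal N$ count the jumps with time in $I$ and mark in $I'$. For every $n\ge0$,

$$\mathbb P(\mathcal N=n)-\mathbb E\Big[e^{-\Lambda}\frac{\Lambda^n}{n!}\Big]\to0,\qquad\Lambda=\frac{|I'|}2\int_I\nu(\Xi(t))\,dt .$$

(iii) For each $t$, $\Xi(t)$ converges in law to an isotropic Gaussian of variance $s_\Xi^2$. Every moment of $\Lambda$ is bounded, and $\mathbb E\Lambda\to\frac12|I||I'|\bar\nu$, where

$$\boxed{\;\bar\nu=\frac{19\,\Delta}{8\pi\sigma^3\sqrt\epsilon}\,\big(s_W^2+s_\Xi^2\big).\;} \tag{4}$$

For example, $\bar\nu\approx0.53$ at $\Delta=1$. At the two ends of the phase,

$$\bar\nu\sim\frac{19}{20\pi}\,\Delta^{-4}\quad(\Delta\to\infty),\qquad\bar\nu\sim\frac{19}{8\sqrt2\,\pi}\,\epsilon^{-3/2}\quad(\Delta\downarrow\Delta_c).$$

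By (ii) and (iii), the probability of a jump in a given interval of positive length stays away from $0$ and $1$. If $\Delta\downarrow\Delta_c$ after $N\to\infty$, then $s_W$ diverges while $s_\Xi$ stays bounded. Hence $\nu(\Xi)/\bar\nu\to1$ in $L^1$, and this probability tends to one.

## III. Analytical solution

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-d})$ for every $d$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\eta Y$ w.o.p. for every $\eta>0$.

Configurations are $N\times m$ matrices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius product and norm. We use Bernstein's inequality, Gaussian concentration and the Gaussian Poincaré inequality. We also use hypercontractivity: a Gaussian polynomial of fixed degree is $\prec$ its $L^2$ norm.

### A. The cavity equations

Fix a small $\delta>0$, and put $\rho=N^{-1/2+\delta}$ and $\rho_1=N^{-0.35}$. Choose a smooth, convex, radial function $\varphi_1$ equal to $|y|$ for $|y|\ge1$, and let $\varphi(y)=\rho\varphi_1(y/\rho)$. Then $|\nabla^k\varphi|\le C_k\bar H^{1-k}$, where $\bar H=\max(|y|,\rho)$.

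The Legendre transform $\varphi^*$ is finite exactly on the closed unit ball. It vanishes on the sphere and is $c\rho$-strongly convex. On the product of unit balls define

$$\mathcal F(S)=\tfrac12\langle S,(J-G_0)S\rangle+\langle b,S\rangle-\sum_j\varphi^*(S_j).$$

Every maximizer solves

$$y=b+(J-G_0)S,\qquad S_j=\nabla\varphi(y_j). \tag{5}$$

On the product of spheres, $\mathcal F=-\mathcal H+\text{const}$. So **if the maximizer is unique and all $H_j=|y_j|$ are at least $\rho$, it is the unique ground state.**

Let $D$ be block diagonal with blocks $D_j=\nabla^2\varphi(y_j)$. The linear responses are

$$R=\frac{\partial y}{\partial b}=\big(I+(G_0-J)D\big)^{-1}=I+(J-G_0)\chi,\qquad\chi=\frac{\partial S}{\partial b}=DR .$$

We also set $Q=S^TS/N$ and

$$Z=\frac1{\sqrt N}\sum_j(\chi_{jj}-G_0I),\qquad K(X)=\frac1N\sum_jD_jXD_j,\qquad T(X)=\frac1N\sum_{j,l}\chi_{jl}X\chi_{jl}^T .$$

**Proposition 3.** For $m\ge3$ and $\Delta>\Delta_c$, statements (a)–(d) hold w.o.p.

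(a) We have $\|J\|_{\rm op}\le C$ and $0\preceq\chi\preceq C/\rho$, and the maximizer satisfies

$$\mathcal F(S)-\mathcal F(S')\ge c\rho\,\|S'-S\|^2\quad\text{for all }S'. \tag{6}$$

(b) We have $Q=I/m+o(1)$, $K=K_\infty+o(1)$ and $\sum_j\bar H_j^{-2}\le CN$. If $\min_jH_j\ge\rho_1$, then $\chi\preceq C/\rho_1$ and $\sum_{H_j\le N^{-1/15}}H_j^{-2}\le CN^{14/15}$.

(c) We have $\operatorname{Tr}\chi^2\le CN$ and $\|Z\|\le\log N$. Restricted to this w.o.p. event, $Z$ has bounded exponential moments.

(d) All rows of $R$ have norm at most $C$, and $T=T_\infty+o(1)$.

(e) The traceless part of $Z$ converges in law to an isotropic Gaussian. For $m=3$ its variance is the $s_\Xi^2$ of (2).

### B. The planted law

Given $y$, put $S_j=\nabla\varphi(y_j)$ and $x=y+G_0S$, so that (5) reads $JS+b=x$. For fixed $S$, the vector $JS+b$ is Gaussian with covariance

$$\Sigma X=X(Q+\Delta^2)+SX^TS/N .$$

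Let $p(y)$ be its density at $x$.

Define a law $\mathbb Q$ by drawing the $y_j$ independently from $N(0,\sigma^2I)$, with density $\phi_\sigma$, and then conditioning $(J,b)$ on $JS+b=x$. Explicitly, with an independent GOE matrix $J'$ and a standard Gaussian $g'$,

$$J=J'+\mathcal L(x-x'),\qquad x'=J'S+\Delta g',\qquad\mathcal L(\Sigma X)=\frac{XS^T+SX^T}N. \tag{7}$$

For a complex symmetric $m\times m$ matrix $X$, acting on each spin, define

$$\Theta(X)=\frac{\det\big(I+(G_0+X/\sqrt N-J)D\big)}{\exp\big(\tfrac12mNG_0^2+\sqrt NG_0\operatorname{Tr}X\big)},\qquad w=\frac{e^{mNG_0^2/2}\,p(y)}{\prod_j\phi_\sigma(y_j)} .$$

The area formula for the smooth map $y\mapsto b$ gives, for $F\ge0$,

$$\mathbb E\sum_{y\text{ solving }(5)}F(y,J)=\mathbb E_{\mathbb Q}\big[F\,|\Theta(0)|\,w\big]. \tag{8}$$

Let $B=y^TS/N$, a symmetric matrix, and put

$$\omega=(\omega_0,\omega_1,\omega_2)=\sqrt N\,\big(Q-I/m,\;B-\sigma^2G_0I,\;y^Ty/N-\sigma^2I\big).$$

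Let $\mathcal Y$ be the set where $\|\omega\|\le2\log N$ and $K(I)\preceq1-\epsilon/3$. Let $\mathcal Y_0$ be the smaller set with bounds $\log N$ and $1-\epsilon/2$. By Bernstein's inequality, $\mathcal Y_0$ holds w.o.p. under $\mathbb Q$.

**Lemma 4** (Appendix A). Under $\mathbb Q$, the planted configuration satisfies (6) w.o.p. This remains true if $\rho$ is replaced by $\rho_1$ throughout.

**Lemma 5** (Appendices B and C). For some $p>1$ and all complex symmetric $X$,

$$\big\|\Theta(X)\,w\,1_{\mathcal Y}\big\|_{L^p(\mathbb Q)}\le Ce^{C\|X\|^2}.$$

For fixed real traceless symmetric $X$,

$$\mathbb E_{\mathbb Q}[\Theta(X)w;\mathcal Y]\to c_*\exp\big(\tfrac12(s_\Xi^2-T_2)\|X\|^2\big).$$

Here $c_*>0$, and $s_\Xi^2$ is given by (B3), which reduces to (2) for $m=3$.

**Proof of Proposition 3(a).** Expand (6) at $S'_j=\nabla\varphi(y_j+\theta\xi_j)$ as $\theta\to0$. This gives $D^{-1}+G_0-J\succeq2c\rho$ on the range of $D$. Thus (6) implies $\Theta(0)>0$ and $0\preceq\chi\preceq C/\rho$.

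Let $\mathcal G$ be the set of $(J,b)$ with $\|J\|_{\rm op}\le C$ for which (5) has a solution in $\mathcal Y_0$ satisfying (6). There is at most one such solution. These conditions hold w.o.p. under $\mathbb Q$, so (8) and Lemma 5 give $\mathbb P(\mathcal G)\to c_*>0$.

We now improve this probability. Let $\mathcal G^+$ be the $N^{-20}$-neighborhood of $\mathcal G$ in the standardized Gaussian coordinates. By (6), every maximizer at a point of $\mathcal G^+$ has its $y$ within $N^{-8}$ of $\mathcal Y_0$, hence in $\mathcal Y$. Equation (8) and Hölder's inequality then give $\mathbb P(\mathcal G^+\setminus\mathcal G)=O(N^{-d})$ for every $d$. The Gaussian isoperimetric inequality implies

$$\mathbb P(\mathcal G^+\setminus\mathcal G)\ge cN^{-20}\min\{\mathbb P(\mathcal G),\,1-\mathbb P(\mathcal G^+)\}.$$

Therefore $\mathcal G$ holds w.o.p., and $c_*=1$. ∎

**Proof of (b).** By (8) and Hölder's inequality, every property that holds w.o.p. under $\mathbb Q$ now holds w.o.p. for the maximizer. Under $\mathbb Q$, the statements about sums follow from Bernstein's inequality. On $\{\min_jH_j\ge\rho_1\}$, replacing $\rho$ by $\rho_1$ changes neither $S$ nor $D$ nor the conditional law of $J$. The improved bound on $\chi$ therefore follows from Lemma 4 at scale $\rho_1$. ∎

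**Proof of (c).** On $\mathcal G$,

$$\frac{\Theta(X)}{\Theta(0)}=\det\Big(I+\frac{\chi X}{\sqrt N}\Big)e^{-\sqrt NG_0\operatorname{Tr}X},\qquad\mathbb E\Big[\Big|\frac{\Theta(X)}{\Theta(0)}\Big|;\mathcal G\Big]\le Ce^{C\|X\|^2}.$$

Take $X=i(\log N)I$. Since $\|\chi\|_{\rm op}/\sqrt N\le CN^{-\delta}$, the modulus of the ratio is at least $\exp(\log^2N\operatorname{Tr}\chi^2/4N)$. Markov's inequality gives $\operatorname{Tr}\chi^2\le CN$ w.o.p. On that event, for real $\|X\|\le\log N$,

$$\log\frac{\Theta(X)}{\Theta(0)}=\langle Z,X\rangle-\tfrac12\langle X,T(X)\rangle+o(1). \tag{9}$$

Hence $e^{\langle Z,X\rangle}$ has restricted expectation at most $Ce^{C\|X\|^2}$, which proves (c). ∎

### C. Removing a few spins

Remove a fixed number of spins, $i=1,\dots,k$, and mark quantities of the remaining cavity system by $\circ$. After rescaling, this is an $(N-k)$-spin model in which $\Delta,G_0,\rho$ have relative errors $O(1/N)$. None of the estimates is affected by such errors.

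Freeze the removed spins at $s=(s_1,\dots,s_k)$ in the unit balls. The cavity then feels the field

$$\tilde b=b(t)+f(s),\qquad f(s)_j=\sum_iJ_{ji}s_i .$$

We call the cavity configurations $\partial f/\partial s_i^\alpha$ and $\dot b(t)/\sqrt N$ *directions*. They are Gaussian, with entries of size $N^{-1/2}$.

**Decoupling.** In proving w.o.p. estimates, the directions may be treated as independent of $(J^\circ,\tilde b)$. Indeed, given the directions, the density of $\tilde b$ relative to $N(0,\Delta^2I)$ has second moment $e^{\|f\|^2/\Delta^2}$, which is bounded w.o.p. Cauchy–Schwarz transfers the estimates.

The estimates also hold simultaneously for all $(s,t)$. Take a union bound over a net of mesh $N^{-30}$. By (6), all maximizers near a net point lie within $N^{-8}$ of the maximizer at that point. Since $\|R\|_{\rm op}\le C/\rho$, the inverse function theorem gives uniqueness and smoothness, and the estimates persist.

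Let $\mathcal U(s,t)$ be the maximum over the cavity spins of $\mathcal F+\sum_{i\le k}\varphi^*(s_i)$. Its Hessian in $s$ has blocks

$$\Gamma_{ii'}=\sum_{j,l}J_{ij}\chi^\circ_{jl}J_{li'}+(J_{ii'}-G_0\delta_{ii'})I\prec N^{-1/2}. \tag{10}$$

The bound follows from decoupling and Proposition 3(c), because the quadratic form has standard deviation at most $C\|\chi^\circ\|/N$.

The gradient $\nabla_{s_i}\mathcal U$ equals $y_i$ at the maximizer of the full system. At $s=0$ it equals

$$y_i^\circ(t)=b_i(t)+h_i(t),\qquad h_i(t)=\sum_jJ_{ij}S_j^\circ(b(t)).$$

Thus $y_i=y_i^\circ+O_\prec(N^{-1/2})$ for all $t$. Since $b_i$ is independent of $h_i$,

$$\mathbb P(H_i\le r)\le Cr^m\qquad(r\ge\rho). \tag{11}$$

Finally, $\chi$ differs from $\chi^\circ\oplus0$, evaluated at $s=(S_1,\dots,S_k)$, by a matrix of rank at most $km$ and norm at most $C/\rho$. At this value of $s$,

$$Z-Z^\circ=O(N^{-\delta}),\qquad T-T^\circ=O(N^{-\delta}). \tag{12}$$

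**Proof of Proposition 3(d),(e).** With $k=1$, differentiation gives

$$(I-\Gamma_{11}D_1)\,dy_1=db_1+\sum_{j,l}J_{1j}\chi^\circ_{jl}\,db_l,\qquad\Gamma_{11}D_1\prec N^{-\delta}.$$

By decoupling and (12), $\sum_lR_{1l}XR_{1l}^T=X+T(X)+o(1)$. The fluctuations here are $\prec\|\chi^\circ\|_{\rm op}\|\chi^\circ\|/N\le CN^{-\delta}$. This bounds the rows of $R$.

Since $\chi_{jl}=D_jR_{jl}$, averaging over sites gives $T=K(1+T)+o(1)$, which proves (d). Insert this in (9) and use (8) and Lemma 5. The restricted expectation of $e^{\langle Z,X\rangle}$ tends to $e^{s_\Xi^2\|X\|^2/2}$ for traceless symmetric $X$, which proves (e). ∎

By (d) and decoupling, for every direction $e$ and uniformly in $(s,t)$,

$$\max_j|(R^\circ e)_j|\prec N^{-1/2},\qquad\max_j|\dot y_j|\prec1,\qquad|\partial_t\nabla_s\mathcal U|\prec1. \tag{13}$$

**Proof of Theorem 1.** Suppose $H_j(t)\le\rho$ for some $j$ and $t$. By (13), $H_j\le N^\delta\rho$ at a point of a time grid of mesh $\rho$. By (11), this has probability at most

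$$CN\rho^{-1}(N^\delta\rho)^m=CN^{(3-m)/2+(2m-1)\delta}.$$

Otherwise the maximizer is the unique ground state for all $t$. It solves the analytic equations (5) with an invertible Jacobian, so it is analytic. Since $\delta$ is arbitrary, the theorem follows. ∎

### D. The soft spin

From now on $m=3$. Divide $I$ into cells of equal length $\ell\asymp N^{-0.49}$. In a cell starting at $t_0$, write $t=t_0+\tau/\sqrt N$ with $0\le\tau\le L=\ell\sqrt N$.

**Lemma 6.** The following holds w.o.p. Suppose that, at $(s,t)=(0,t_0)$, we have $\min_jH_j^\circ\ge3\rho_1$ and $|y^\circ_{i'}|\ge N^{-1/10}$ for the removed spins $i'\ne i$. Then throughout the cell the ground states correspond bijectively to the maximizers, over $|s_i|=1$, of a function $\mathcal V$. On the unit ball it satisfies

$$\nabla_{s_i}\mathcal V=\mathsf h+\tau\mathsf v+\mathsf As_i+\mathsf r(s_i,\tau),\qquad\|\mathsf r\|_{C^1}\le\lambda:=N^{-1/25}. \tag{14}$$

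The coefficients are evaluated at $(0,t_0)$:

$$\mathsf h=\sqrt N\Big(y_i^\circ+\sum_{i'\ne i}\Gamma_{ii'}\hat y^\circ_{i'}\Big),\qquad\mathsf v=\dot y_i^\circ,\qquad\mathsf A=\sqrt N\,\Gamma_{ii}.$$

*Proof.* By (13), $\min_jH_j^\circ\ge2\rho_1$ for all $s$ and all times in the cell. The cavity maximizer is therefore a true ground state, and it remains to maximize $\mathcal U$ over $k$ spheres.

For two directions, the second derivative of the cavity configuration with respect to the field is

$$\nabla^2S^\circ[e,e']=R^{\circ T}q,\qquad q_j=\nabla^3\varphi(y^\circ_j)\big[(R^\circ e)_j,(R^\circ e')_j\big].$$

After decoupling, every $L^p$ norm of $q_j$ is $O(N^{-1}(H_j^\circ)^{-2})$. Split the sites at $H_j^\circ=N^{-1/15}$ and use Proposition 3(b). Below this level, the row bound on $R^\circ$ gives a contribution $O(N^{-1/15})$. Above it, $\|R^\circ\|_{\rm op}\le C/\rho_1$ gives $O(\rho_1^{-1}N^{-1/2+1/15})$, which is smaller.

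The cubic form $\langle e'',R^{\circ T}q\rangle$ has mean zero. Its Gaussian gradient is a sum of three terms of the type $N^{-1/2}R^{\circ T}q$. The Poincaré inequality and hypercontractivity give

$$\big\|\nabla^2S^\circ[e,e']\big\|\prec N^{-1/15},\qquad\sqrt N\,\big\langle e'',\nabla^2S^\circ[e,e']\big\rangle\prec N^{-1/15}. \tag{15}$$

This bounds the third derivatives of $\sqrt N\,\mathcal U$ in $(s,\tau)$ that contain an $s$-derivative. The extra term from $\ddot b=-b$ is $\prec N^{-1/2}/\rho_1$. Taylor's formula for the gradient thus has an error $\prec N^{-1/15}L^2\ll\lambda$ in $C^1$.

It remains to eliminate the spins $i'\ne i$. Their gradients are $y^\circ_{i'}(t_0)+O_\prec(\ell)$. By (10), subtracting $N^{-1/4}\sum|s_{i'}|^2$ makes $\mathcal U$ strictly concave in these variables, with its maximum on the spheres. The optimal $s_{i'}$ are therefore unique and equal to $\hat y^\circ_{i'}+O_\prec(\ell N^{1/10})$. By the implicit function theorem, their derivatives in $(s_i,\tau)$ are $\prec N^{-2/5}$. Substituting them in $\sqrt N\,\mathcal U$ gives (14). ∎

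Let $a_1\ge a_2\ge a_3$ be the eigenvalues of $\mathsf A$ and $\mathsf n$ its top unit eigenvector. Define a flat ellipse and the cylinder it sweeps:

$$\mathcal M=\{(a_1-\mathsf A)s:|s|\le1\},\qquad\mathcal C=\mathcal M-[0,L]\,\mathsf v .$$

The ellipse is the "hard case" of the trust region problem [17]. The cylinder has volume

$$|\mathcal C|=L\,|\mathsf v\cdot\mathsf n|\;\pi(a_1-a_2)(a_1-a_3). \tag{16}$$

For $\mathsf h$ inside $\mathcal C$, write $\mathsf h+\tau_*\mathsf v=(a_1-\mathsf A)\mathsf p$ with $\mathsf p\perp\mathsf n$ and $|\mathsf p|<1$.

**Lemma 7.** Fix $\eta>0$, assume (14), and let $N$ be large.

(a) If $\operatorname{dist}(\mathsf h,\mathcal C)>\eta$, the cell contains no jump time.

(b) Suppose $\mathsf h\in\mathcal C$ is at distance more than $\eta$ from its boundary, $|\mathsf v\cdot\mathsf n|\ge\eta$, and $|\mathsf v|+\|\mathsf A\|\le1/\eta$. Then the cell contains exactly one jump time. There are exactly two maximizers at that time, the one-sided limits, and they equal $\mathsf p\pm\sqrt{1-|\mathsf p|^2}\,\mathsf n+o(1)$.

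*Proof.* The function $\mathcal V-\frac12(a_1+2\lambda)|s|^2$ is strictly concave on the ball. If its maximum is interior, then $\mathsf h+\tau\mathsf v$ lies within $3\lambda$ of $\mathcal M$. Otherwise the maximizer on the sphere is unique. This proves (a), and in case (b) it confines jumps to $|\tau-\tau_*|\le3\lambda/\eta$.

At $\tau_*$ and with $\mathsf r=0$, the function on the sphere is $-\frac12(s-\mathsf p)^T(a_1-\mathsf A)(s-\mathsf p)$ plus a constant. It has exactly the two stated maximizers, and both are nondegenerate. The hypotheses keep $(\mathsf A,\mathsf v,\mathsf p)$ in a compact set of such parameters.

Near $\tau_*$, two nearby branches of local maxima therefore persist and contain all global maxima. The difference of their values is $O(\lambda)$ at $\tau_*$. Its derivative in $\tau$ is close to $2\sqrt{1-|\mathsf p|^2}\,\mathsf v\cdot\mathsf n$, which is bounded away from zero. It changes sign exactly once. ∎

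The mark is $2|\mathsf p|^2-1+o(1)$. Uniform measure on $\mathcal C$ makes $\mathsf p$ uniform on a disc. Marks in $I'$ thus occupy a fraction $|I'|/2$ of the volume.

### E. Counting the jumps

Say that spin $i$ *visits* at time $t$ if $H_i(t)<\rho$. W.o.p. every jump time has a visiting spin. Let $\mathcal I_i$ be the event that spin $i$ visits at some $t\in I$ at which two distinct ground states have $S_i\cdot S_i'\in I'$. We claim that, for fixed $k$ and sufficiently small $\delta$,

$$N^k\,\mathbb P(\mathcal I_1\cap\dots\cap\mathcal I_k)=\mathbb E\Lambda^k+o(1). \tag{17}$$

*Exceptional visits.* Remove spins $1,\dots,k$. A visit forces $|y_i^\circ|\le r:=N^\delta\rho$ at a neighboring point of a time grid of mesh $\rho$.

Given the cavity and the couplings, the paths $y_i^\circ$ are independent. Their one-time densities are bounded by $C$, and their two-time densities by $C|\sin(t-t')|^{-3}$. The expected number of $k$-tuples of such grid times is at most $(Cr^3/\rho)^k=O(N^{-k+5k\delta})$. Each of the following defects lowers this bound by a power of $N$.

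1. *A spin visits two cells.* Put $d=N^{-0.495}$. Either one visit is within $d$ of a cell boundary, or the two are separated by at least $d$ modulo $\pi$. The respective factors are $Cd/\ell$ and $Cr^3/(\rho d^2)$, both $O(N^{-1/200})$ for small $\delta$.

2. *Another removed spin has $|y^\circ_{i'}|<N^{-1/10}$ at the start of a visited cell.* Its own visit is either within $N^{-1/20}$ of that time, modulo $\pi$, or farther away. The factors are $CN^{-1/20}$ and $CN^{-3/20}$.

3. *The cavity has $\min_jH_j^\circ<3\rho_1$ at the start of a visited cell.* By (11), the factor is $CN\rho_1^3=CN^{-1/20}$.

If $5k\delta<1/200$, defects contribute $o(N^{-k})$, even when counted with multiplicity. We may thus sum over one cell for each spin, with starting times $t_1,\dots,t_k$, and apply Lemma 6 in each cell.

*Integration over the fields.* Condition on the cavity, the couplings and the velocities $\dot b_i(t_i)$. This fixes $\mathsf A_i$ and $\mathsf v_i$, and leaves the $b_i(t_i)$ independent with law $N(0,\Delta^2I)$.

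The vector $\mathsf h_i$ depends on $b_{i'}(t_{i'})$ through $\hat y^\circ_{i'}(t_i)$. On the events considered, $b_{i'}(t_{i'})=-h_{i'}(t_{i'})+O_\prec(\ell)$. Replacing it by $-h_{i'}(t_{i'})$ changes $\mathsf h_i$ by $o(1)$. After this replacement,

$$\mathsf h_i=\sqrt N\,\big(b_i(t_i)+h_i(t_i)\big)+\text{a fixed shift of size }O_\prec(1),$$

and these vectors are conditionally independent. By Lemma 7 and (16), the conditional probability is a product over $i$ of factors

$$\frac\ell N\Big[\frac{|I'|}2\,\phi_\Delta(h_i)\,|\mathsf v_i\cdot\mathsf n_i|\;\pi(a_1-a_2)(a_1-a_3)+O\big(\eta+o(1)\big)\big(1+|\mathsf v_i|+\|\mathsf A_i\|\big)^4\Big]. \tag{18}$$

The error covers the boundary layer of the cylinder, the marks near the ends of $I'$, and the parameters excluded in Lemma 7(b).

By Proposition 3(c), $\mathsf v_i$ and $\mathsf A_i$ have bounded moments. The error therefore disappears as $\eta\to0$. The restrictions excluding defects 2 and 3 can also be dropped from (18), since they fail with probability $o(1)$ for all but a vanishing fraction of cell tuples.

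*Integration over the couplings.* Given the cavity, the factors (18) are independent. The vectors $h_i$ and $\mathsf v_i$ are linear in $(J_{i\cdot},\dot b_i)$. The traceless part of $\mathsf A_i$ is $\Xi^\circ+W_i$, where $\Xi^\circ$ is the traceless part of $Z^\circ$ and $W_i$ is a centered quadratic form in $J_{i\cdot}$.

Since $\|\chi^\circ\|_{\rm op}/\sqrt N\to0$, diagonalizing any linear combination shows that $(h_i,\mathsf v_i,W_i)$ is asymptotically Gaussian, with $W_i$ independent of the linear forms. Recall that $\dot b$ is independent of the cavity state at the same time. By Proposition 3(b),(d), in probability,

$$\operatorname{Cov}h_i\to\frac I3,\qquad\operatorname{Cov}\mathsf v_i\to\Delta^2(1+T_0)I=\frac{\Delta^2}\epsilon I,\qquad\operatorname{Cov}(h_i,\mathsf v_i)\to0 .$$

For traceless symmetric $X$, contracting the three spectral projections of $T_\infty$ gives

$$\operatorname{Var}\langle X,W_i\rangle=\frac2N\sum_{j,l}\big(\operatorname{Tr}X\chi^\circ_{jl}\big)^2\to2\Big(\frac{T_0}3-\frac{T_1}2+\frac{T_2}6\Big)\|X\|^2=s_W^2\|X\|^2 .$$

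Hence $\mathbb E\phi_\Delta(h_i)\to(2\pi\sigma^2)^{-3/2}$ and $\mathbb E|\mathsf v_i\cdot\mathsf n_i|\to\Delta\sqrt{2/\pi\epsilon}$. The main term of (18) averages to $\frac\ell N\big[\frac{|I'|}2\nu(\Xi^\circ(t_i))+o(1)\big]$.

Average the second estimate in (15) over an auxiliary independent row of couplings. This shows that, outside defect 3, $Z^\circ$ varies by $o(1)$ over all $s$ and all times in a cell. With (11) and (12), we obtain $\Xi^\circ(t_i)-\Xi(t)\to0$ in probability for $t$ in the cell. All moments are bounded, so summing over the cells proves (17).

**Proof of Theorem 2.** Take $k=1$ and sum over the spins. With probability $1-O(\eta)-o(1)$, no visit has a defect and every cell containing a jump is covered by Lemma 7(b). Two different spins visiting the same cell would produce defect 3. This proves the first assertion of (i), and shows that $\mathcal N=\sum_i1_{\mathcal I_i}$ with probability tending to one.

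Let $d=S_i^+-S_i^-$. By (13), every other spin moves by $O_\prec(N^{-1/2}/\rho_1)$. By (15), their joint displacement is $\chi^\circ f(d)+o(1)$ in norm. By decoupling, $\|\chi^\circ f(d)\|^2=(T_0+o(1))|d|^2$. Since $1+T_0=1/\epsilon$, (i) follows.

The limit law of $\Xi(t)$ follows from Proposition 3(e) and (11). Since $\nu(\Xi)\le C(1+\|\Xi\|^2)$, Jensen's inequality gives $\limsup\mathbb E\Lambda^k\le C^kk!$.

Take a subsequence along which $\mathcal N$ and $\Lambda$ converge in law. Use (17) up to order $k+1$, which provides uniform integrability. The $k$-th factorial moment of the limit of $\mathcal N$ then equals the $k$-th moment of the limit of $\Lambda$. These moments determine the Poisson mixture, which proves (ii).

It remains to compute the mean. For a traceless symmetric $3\times3$ matrix of norm $r$, write $a_1=\sqrt{2/3}\,r\cos\theta$ with $0\le\theta\le\pi/3$. Then

$$(a_1-a_2)(a_1-a_3)=r^2\big(\cos2\theta+\tfrac12\big).$$

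For an isotropic Gaussian of variance $s^2$, we have $\mathbb Er^2=5s^2$. The angle is independent of $r$, with the Vandermonde density $\frac32\sin3\theta$, so $\mathbb E\cos2\theta=9/20$. The expectation is $19s^2/4$. Taking $s^2=s_W^2+s_\Xi^2$ in (3) gives (4). ∎

## IV. Discussion

The Heisenberg paramagnet has true level crossings at every field strength above $\Delta_c$, and their rate survives the thermodynamic limit. A jump is the nonlinear counterpart of the localized modes of Ref. [8]. The fraction $\epsilon$ carried by one site equals the weight found there for the lowest eigenvectors. As the transition is approached, the jumps become both more frequent and more collective, while the law of the turning angle does not change.

The anisotropy that causes a jump has two parts. One, $W$, belongs to the individual spin and diverges at the transition. The other, $\Xi$, is shared by all spins and stays bounded. The shared part makes the rate random.

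Three questions remain open here. We identified the law of $\Xi$ at one time, which fixes the mean rate, but not its joint law at several times, which would fix the full mixing distribution. We used the independence of field and velocity in (1), so a sweep of $\Delta$ requires further estimates. Finally, we took $N\to\infty$ before $\Delta\downarrow\Delta_c$, and the crossover region $N\sim\epsilon^{-3}$ of Ref. [8] is not covered.

## Appendix A: Derivation of the stability inequality

We prove Lemma 4. The argument is the same for $\rho$ and $\rho_1$. Put $u=S'-S$, $r=\|u\|/\sqrt N\le2$ and $a=S^Tu/N$, so that $\|a\|\le r$. By (5),

$$\mathcal F(S')-\mathcal F(S)=\tfrac12\langle u,(J-G_0)u\rangle-\sum_j\mathcal D_j,\qquad\mathcal D_j=\varphi^*(S_j')-\varphi^*(S_j)-y_j\cdot u_j. \tag{A1}$$

Call a term *negligible* if it is $\prec N^{-1/2}\|u\|^2$ uniformly in $u$.

*Removing the conditioning.* In (7), the matrices $Q-I/m$, $B-\sigma^2G_0I$, $S^Tx'/N$ and $S^TJ'S/N$ are all $\prec N^{-1/2}$. Applying $\Sigma$ shows that

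$$\big\|\Sigma^{-1}(x-x')-(y-x')/\sigma^2\big\|\prec1 .$$

Set $v=u-Sa/\sigma^2$ and complete the square. Up to negligible terms,

$$\tfrac12\langle u,Ju\rangle=\tfrac12\langle v,J'v\rangle+\sigma^{-2}\langle(y-\Delta g')a,u\rangle .$$

*Gaussian comparison.* We use the Sudakov–Fernique inequality [18]: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Compare $\frac12\langle v,J'v\rangle$ with $\langle g\Omega^{1/2},v\rangle$, where $\Omega=v^Tv/N$ and $g$ is a new standard Gaussian.

For two points $v,v'$, put $V=v^Tv$ and $V'=v'^Tv'$. The increment variance of the second process minus that of the first equals

$$\frac1{2N}\Big(\|V-V'\|^2+2\big\|v^Tv'-V^{1/2}V'^{1/2}\big\|^2\Big)\ge0 .$$

This is a form of the Araki–Yamagami inequality [19].

Both processes are homogeneous of degree two, so the comparison also holds after division by $\|u\|^2$. Given $(y,g')$, both normalized suprema are $CN^{-1/2}$-Lipschitz in their Gaussian variables, and so they concentrate on a scale much smaller than $\rho$. Moreover, $\langle g\Omega^{1/2},v-u\rangle$ is negligible. It is therefore enough to prove that, w.o.p. and for all $u$,

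$$\sum_j(\xi_j\cdot u_j-\mathcal D_j)-\tfrac12G_0\|u\|^2\le-c\rho\|u\|^2,\qquad\xi_j=\Omega^{1/2}g_j+\frac{a^T(y_j-\Delta g_j')}{\sigma^2}. \tag{A2}$$

*The single-site problem.* Define

$$\psi_j=\varphi(y_j+\xi_j)-\varphi(y_j)-\xi_j\cdot S_j,\qquad u_j^*=\nabla\varphi(y_j+\xi_j)-S_j .$$

Strong convexity of $\varphi^*$ gives

$$\sum_j(\xi_j\cdot u_j-\mathcal D_j)\le\sum_j\psi_j-c\rho\|u-u^*\|^2. \tag{A3}$$

We have $0\le\psi_j\le C|\xi_j|^2/\bar H_j$ and $|u_j^*|\le C|\xi_j|/\bar H_j$. Also $\mathbb EH^{-2}<\infty$, because $m\ge3$. Truncate the Gaussians at $\log N$ and apply Bernstein's inequality on a polynomial net of the parameters $(r,a/r,\Omega^{1/2}/r)$. Uniformly in these parameters,

$$\frac1N\sum_j\psi_j=\mathbb E\psi+O_\prec(N^{-1/2})\,r^2,\qquad\frac1N\|u^*\|^2=\mathbb E|u^*|^2+o(1)\,r^2 .$$

Here $\mathbb E$ averages over one site with the matrices held fixed.

At one site, $\mathbb E[y\xi^T]=a$ and

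$$\operatorname{Cov}\xi=u^Tu/N+a^T(Q-I/m)a/\sigma^4 .$$

Thus $\mathbb E|\xi|^2=r^2(1+O_\prec(N^{-1/2}))$. Write $\operatorname{Cov}(y+\xi)=\sigma^2I+Y$. This matrix equals $\Delta^2I+S'^TS'/N+o(1)$, so it stays in a compact set of positive definite matrices.

On that set, $\mathsf C\mapsto\mathbb E|\mathsf C^{1/2}g|$ is uniformly concave, since its second derivative is $-\frac14\mathbb E[(g^TYg)^2(g^T\mathsf Cg)^{-3/2}]$. Replacing $|\cdot|$ by $\varphi$ changes this function by $O(\rho^{m+1})$ in $C^2$. Its gradient at $\sigma^2I$ is $\frac12G'I$, with $G'=G_0+O(\rho^{m+1})$. Integration by parts gives $\mathbb E[\xi\cdot\nabla\varphi(y)]=G'\operatorname{Tr}a$. Hence

$$\mathbb E\psi\le\tfrac12G'\,\mathbb E|\xi|^2-c\|Y\|^2. \tag{A4}$$

By (A3) and (A4), inequality (A2) follows from this alternative: for some $c_1>0$ and all large $N$,

$$\|Y\|\ge c_1\qquad\text{or}\qquad\mathbb E|u^*|^2\le(1-\epsilon/2)\,r^2 .$$

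Indeed, in the second case $\|u-u^*\|\ge c\|u\|$. If the alternative fails, pass to a subsequence on which $Y\to0$ and the rescaled parameters converge. There are two cases.

*Small displacements.* Suppose $r\to0$. Then $\xi/r\to My+z$, with $M$ a matrix and $z$ a Gaussian vector independent of $y$. By dominated convergence,

$$\frac{\mathbb E|u^*|^2}{r^2}\to\mathbb E|PM\hat y|^2+A\,\mathbb E|z|^2\le\frac{\mathbb E|My|^2}{m\sigma^2}+A\,\mathbb E|z|^2\le A,$$

because $1/(m\sigma^2)=A_1<A$. This is a contradiction.

*Finite displacements.* Suppose $r$ has a positive limit. A contradiction follows from

$$\mathbb E|\hat y-\hat y'|^2\le A\,\mathbb E|y-y'|^2, \tag{A5}$$

which holds for jointly Gaussian centered vectors $y,y'$, each with covariance $\sigma^2I$.

To prove it, write $\mathbb E[yy'^T]=\sigma^2O\operatorname{diag}(\lambda_\alpha)O'$, with $O,O'$ orthogonal and $0\le\lambda_\alpha\le1$. By reflection symmetry, $\mathbb E[\hat y\hat y'^T]=O\operatorname{diag}(F_\alpha)O'$.

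Expand $\hat y$ in Hermite polynomials. The bound $1-\prod\lambda_\alpha^{n_\alpha}\le\sum n_\alpha(1-\lambda_\alpha)$ and the identity $\mathbb E|\partial_\alpha\hat y|^2=A$ give

$$1-\sum_\alpha F_\alpha\le A\sigma^2\sum_\alpha(1-\lambda_\alpha).$$

Since $\hat y_\alpha$ is odd in $y_\alpha$, we also have $F_\alpha\le\lambda_\alpha/m\le A\sigma^2\lambda_\alpha$. Multiply these inequalities by $1-(O'O)_{\alpha\alpha}\ge0$ and add them to the previous one. The result is (A5). ∎

## Appendix B: Derivation of the Gaussian weight

Put $\mathsf C=Q+\Delta^2I$, $E=\mathsf C^{-1}B-G_0I$ and $\kappa=\sigma^2/(\sigma^2+1/m)$. Then $x=\Sigma(y\mathsf C^{-1})-SE$, and therefore

$$\langle x,\Sigma^{-1}x\rangle=\operatorname{Tr}(y\mathsf C^{-1}y^T)+mNG_0^2-N\operatorname{Tr}E^2+\langle SE,\Sigma^{-1}SE\rangle .$$

On $\mathcal Y$ we have $\sqrt NE=(\omega_1-G_0\omega_0)/\sigma^2+O(\log^2N/\sqrt N)$. Since $\Sigma(SE)=S(E\mathsf C+E^TQ)$, the last two terms sum to $-N\kappa\|E\|^2+o(1)$.

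The ratio $\det\Sigma/(\det\mathsf C)^N$ is a determinant of size $m^2$, with limiting eigenvalues $1\pm1/(m\sigma^2)$. Expanding in $\mathsf C-\sigma^2I$ gives, uniformly on $\mathcal Y$,

$$w=(c_0+o(1))\,e^{\mathcal Q},\qquad\mathcal Q=\frac{\langle\omega_0,\omega_2\rangle-\frac12\|\omega_0\|^2+\kappa\|\omega_1-G_0\omega_0\|^2}{2\sigma^4},\qquad c_0>0. \tag{B1}$$

Under $\mathbb Q$, the vector $\omega$ and the matrix $\omega_D=N^{-1/2}\sum_j(D_j-G_0I)$ converge jointly to centered Gaussians. By isotropy, the trace and the orthonormal traceless components are independent. We check that $e^{\mathcal Q}$ is integrable in each of them.

For the trace, $\omega_0=0$, and $\omega_1$ has variance $\operatorname{Var}(H)/m\le\sigma^2/m$. Integrability follows from $\kappa/(m\sigma^2)<1$.

For one traceless component, let $(\cdot,\cdot)$ be the $L^2$ product for the law of $H$, and let $\vartheta=2/[m(m+2)]$. We can write

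$$\omega_k=(\xi,H^k),\qquad\omega_D=-(\xi,H^{-1}),$$

where $\xi$ has density proportional to $e^{-(\xi,\xi)/2\vartheta}$ on the span of $H^{-1},1,H,H^2$. Put

$$\xi_1=\xi-\frac{\vartheta\,(\xi,1)}{2\sigma^4}H^2,\qquad\gamma=\frac{G_0}{m+2-\sigma^{-2}},\qquad f_1=\frac{H-\gamma}{\sigma^2},\qquad f_2=\frac1H+\frac\gamma{\sigma^2}.$$

The change of variables is invertible, because $(m+2)\sigma^2>1$. Using $\mathbb EH=m\sigma^2G_0$ and $\mathbb EH^{k+2}=(m+k)\sigma^2\,\mathbb EH^k$, one finds

$$\frac{(\xi,\xi)}\vartheta-2\mathcal Q=\frac{(\xi_1,\xi_1)}\vartheta-\kappa\,(\xi_1,f_1)^2,\qquad\omega_D=-(\xi_1,f_2). \tag{B2}$$

Let $v_{kl}=\vartheta(f_k,f_l)$. Since $0<\gamma<\mathbb EH$, we have $\mathbb E(H-\gamma)^2\le m\sigma^2$. Thus

$$\kappa v_{11}\le\frac2{(m+2)(\sigma^2+1/m)}<1,$$

and the form (B2) is positive definite.

Integrability persists if $\mathcal Q$ is multiplied by some $p\in(1,2)$ and the covariance of $\omega$ is slightly enlarged. For arguments of norm at most $\log^2N$, the logarithmic moment generating function of $\omega$ is at most that of the enlarged Gaussian, plus $o(1)$. Chernoff's bound on the unit cubes covering $\{\|\omega\|\le2\log N\}$ then gives $\mathbb E_{\mathbb Q}[w^p;\mathcal Y]\le C$.

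Appendix C supplies a further weight $\exp[-\omega_D^2/2(1-A_2)]$ for each traceless component. Under (B2), $\omega_D$ has variance $v=v_{22}+v_{12}^2/(\kappa^{-1}-v_{11})$. With the further weight, $\omega_D/(1-A_2)$ has variance

$$s_\Xi^2=\frac1{1-A_2}-\frac1{1-A_2+v}. \tag{B3}$$

For $m=3$, let $U_1$ be the numerator of the last fraction in (2), and let $U_2=1-3A/10+3\zeta$. Substituting $G_0^2=4A/3\pi$ gives

$$\kappa^{-1}-v_{11}=U_1,\qquad v_{12}=U_1-U_2,\qquad1-A_2+v_{22}=2U_2-U_1 .$$

Hence $1-A_2+v=U_2^2/U_1$, which is (2).

## Appendix C: Derivation of the determinant

By (7), in the conditional expectation of a polynomial we may replace $J$ by $J'+\mathsf L$. Here $\mathsf L=\mathcal L(x+ix'')$, and $x''\sim N(0,\Sigma)$ is independent of $J'$. The imaginary part subtracts the covariance removed by the conditioning.

For any complex symmetric matrix $M$ of size $Nn$,

$$\mathbb E\det(M-J'\otimes I_n)=\mathbb E\operatorname{qdet}(M+iI_N\otimes V). \tag{C1}$$

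Here $V$ is an $n\times n$ Hermitian quaternion matrix with density proportional to $e^{-N\|V\|^2/2}$, and $i$ commutes with the quaternions. The quaternion determinant is the Pfaffian whose square is the determinant of the doubled complex matrix, normalized to equal $\det M$ at $V=0$.

This is the duality of Ref. [16]. To obtain it, write the determinant as a Grassmann integral. Averaging over $J'$ produces the exponential of

$$\frac1{2N}\sum_{j,l}\big[(\bar\psi_j\cdot\psi_l)(\bar\psi_l\cdot\psi_j)+(\bar\psi_j\cdot\psi_l)^2\big].$$

The two terms are decoupled by the Hermitian and the antisymmetric complex blocks of $V$. Neither step involves $M$.

Apply (C1) with $M=D^{-1}+\mathsf G-\mathsf L$ and $\mathsf G=G_0I+X/\sqrt N$. Multiply by $\det D$, treating singular $D$ by continuity. Shifting the contour by $V\to V+i\mathsf G$ gives

$$\mathbb E_{\mathbb Q}\big[\det(I+(\mathsf G-J)D)\,\big|\,y\big]=e^{\frac N2\operatorname{Tr}\mathsf G^2}\,\mathbb E\Big[e^{-iN\operatorname{Tr}\mathsf GV}\,\Upsilon\prod_j\operatorname{qdet}(I+iVD_j)\Big]. \tag{C2}$$

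The factor $\Upsilon$ accounts for $\mathsf L$, which has rank at most $2m$. It is a Pfaffian of fixed size. Its entries are site averages of $(I+iD_jV)^{-1}D_j$ against quadratic expressions in $S_j$ and $\tilde X_j$, where $\tilde X=\Sigma^{-1}(x+ix'')$.

*Upper bound.* We have $\|(I+iD_jV)^{-1}D_j\|_{\rm op}\le\|D_j\|_{\rm op}$ and $\|D_j\|\,|y_j|\le C$. On $\mathcal Y$ we also have $N^{-1}\sum_j\|D_j\|^2\le m$. Thus $\Upsilon$ has bounded moments in $x''$, uniformly in $V$ and in $y\in\mathcal Y$.

Next, $|1+i\lambda|\le e^{\lambda^2/2}$ for real $\lambda$. With Cauchy–Schwarz, this gives

$$\prod_j|\operatorname{qdet}(I+iVD_j)|\le e^{\frac N2\langle V,K(V)\rangle}\le e^{\frac N2(1-\epsilon/3)\|V\|^2}. \tag{C3}$$

The right side is integrable against the law of $V$, uniformly in $N$.

Apply the same computation with $n=2m$, blocks $D_j\oplus D_j$, and $\mathsf G\oplus\bar{\mathsf G}$. It gives $\mathbb E_{\mathbb Q}[|\Theta(X)|^2\mid y]\le Ce^{C\|X\|^2}$ on $\mathcal Y$. Together with the bound on $w^p$ in Appendix B, this proves the first part of Lemma 5.

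*The limit.* Take $X$ real and fixed, and put $V=V'/\sqrt N$. Since $\max_j\|D_j\|/\sqrt N\to0$, the phase and the product in (C2) combine to

$$\exp\Big(i\langle V',\omega_D-X\rangle+\tfrac12\langle V',K(V')\rangle+o(1)\Big).$$

In the averages defining $\Upsilon$, we may now set $V=0$ and $\tilde X=(y+i\sigma g)/\sigma^2$. By the law of large numbers, $\Upsilon$ tends in probability to

$$\det\begin{pmatrix}1-\Pi/\sigma^2&-\frac m{m-1}G_0\,\Pi\\[3pt]\frac{G_0}{\sigma^2}(1-m\Pi)&1-\Pi/\sigma^2\end{pmatrix},\qquad\Pi(\alpha)=\mathbb E[\hat y\hat y^T\alpha P].$$

The eigenvalues of $\Pi$ are $0$, $1/(m+2)$ and $1/m$. Since $\sigma^2>1/m$, this determinant is strictly positive.

The bound (C3) justifies integrating the limit over $V'$. With $c_2>0$, and in $\mathbb Q$-probability,

$$\mathbb E_{\mathbb Q}[\Theta(X)\mid y]=c_2\exp\Big(\tfrac12\|X\|^2-\tfrac12\big\langle\omega_D-X,(1-K_\infty)^{-1}(\omega_D-X)\big\rangle\Big)+o(1).$$

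For traceless $X$, the exponent equals

$$-\tfrac12T_2\|X\|^2+\frac{\langle X,\omega_D\rangle}{1-A_2}-\tfrac12\big\langle\omega_D,(1-K_\infty)^{-1}\omega_D\big\rangle .$$

Multiply by (B1) and average over $y$. The first part of the lemma gives uniform integrability, and (B3) evaluates the Gaussian integral. This proves the second part of Lemma 5. ∎

## References

[1] P. Le Doussal, M. Müller and K. J. Wiese, *Equilibrium avalanches in spin glasses*, arXiv:1110.2011.

[2] S. Franz and S. Spigler, *Mean-field avalanches in jammed spheres*, arXiv:1608.01265.

[3] A. Sharma, A. Andreanov and M. Müller, *Avalanches and hysteresis in frustrated superconductors and XY-spin-glasses*, arXiv:1406.6845.

[4] M. Baity-Jesi, V. Martín-Mayor, G. Parisi and S. Perez-Gaviro, Phys. Rev. Lett. **115**, 267205 (2015).

[5] A. J. Bray and M. A. Moore, J. Phys. C **14**, 2629 (1981).

[6] A. Sharma and A. P. Young, Phys. Rev. E **81**, 061115 (2010).

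[7] A. Sharma, J. Yeo and M. A. Moore, Phys. Rev. E **94**, 052143 (2016).

[8] S. Franz, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi, *Delocalization transition in low energy excitation modes of vector spin glasses*, SciPost Phys. **12**, 016 (2022).

[9] J. O. Lee and K. Schnelli, Probab. Theory Relat. Fields **164**, 165 (2016).

[10] E. C. Stoner and E. P. Wohlfarth, Phil. Trans. R. Soc. A **240**, 599 (1948).

[11] B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[12] D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).

[13] M. Celentano, Z. Fan and S. Mei, Ann. Statist. **51**, 519 (2023).

[14] M. Celentano, *Sudakov-Fernique post-AMP, and a new proof of the local convexity of the TAP free energy*, arXiv:2208.09550.

[15] B. Huang, *Capacity threshold for the Ising perceptron*, arXiv:2404.18902.

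[16] E. Brézin and S. Hikami, Commun. Math. Phys. **223**, 363 (2001).

[17] J. J. Moré and D. C. Sorensen, SIAM J. Sci. Stat. Comput. **4**, 553 (1983).

[18] S. Chatterjee, *An error bound in the Sudakov-Fernique inequality*, arXiv:math/0510424.

[19] H. Araki and S. Yamagami, Commun. Math. Phys. **81**, 89 (1981).
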